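# On the split likelihood ratio test in models of growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split likelihood ratio test holds its level in every model, but assessing its power requires distribution theory. Strieder and Drton derived the limit law of the statistic for a fixed number $d$ of parameters, local alternatives, and hypotheses with a local limit. For smooth models, we prove that their Gaussian representation is accurate to order $d/\sqrt n$ in finite samples. The bound is uniform over all null hypotheses and, for the power function, over all alternatives. For affine hypotheses the split chi-square law remains valid when $d=o(n^{2/3})$, with an explicit shift that vanishes under the null. The detection boundary is determined for all $d=o(n)$, which gives exact formulas for the optimal splitting ratio. Examples show that the rate and all three dimension ranges are sharp.

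## 1. Introduction

Likelihood ratio tests are usually calibrated by a limit theorem, and such theorems can fail when the hypothesis is singular or the parameters are many. The *split likelihood ratio test* (SLRT) of Wasserman, Ramdas and Balakrishnan (2020) needs no such calibration. It fits the model on one part of the sample, evaluates the fit on the other, and obtains its level from Markov's inequality. Its power, and with it the best way to divide the sample, still depends on the distribution of the statistic.

Strieder and Drton (2022, Theorem 3.1) found the limit of this distribution in fixed dimension and used it to choose the splitting ratio numerically. Their largest gains occur in high dimensions, where that theorem says nothing about accuracy. Dunn et al. (2023) treat Gaussian means, Tse and Davison (2022) the effect of nuisance parameters, and Shi and Drton (2024) a Gaussian mixture. Takatsu (2025) allows growing dimension and misspecification. He gives a normal approximation for the statistic at a single target parameter, conditionally on the first-stage estimate. That result involves neither maximization over a composite hypothesis nor the law of the estimate.

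More is known for the ordinary likelihood ratio. The threshold $n^{2/3}$ goes back to Portnoy (1988) for exponential families. Chardon, Pathak and Zhivotovskiy (2026) and Naumov et al. (2026) obtained it for simple hypotheses in logistic regression. Spokoiny (2012) and Andresen and Spokoiny (2014) give finite-sample expansions in general models.

This paper determines how far the Strieder–Drton representation, recalled in Section 2, extends. In Section 3 we prove an error bound $Cd/\sqrt n$ with no assumption on the null hypothesis. We then establish the split chi-square law for $d=o(n^{2/3})$ and the detection boundary for $d=o(n)$. For an affine hypothesis of dimension $k$, the best splitting ratio is $\sqrt k/(\sqrt k+\sqrt d)$, while a different ratio is minimax over hypotheses of arbitrary shape. The price of these results is more smoothness than differentiability in quadratic mean. Section 4 proves sharpness, Section 5 treats cross-fitting, and Section 6 concludes.

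**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|x-K\|=\inf_{u\in K}\|x-u\|$, and $\|\xi\|_q=(\mathbb E\|\xi\|^q)^{1/q}$. The Kolmogorov distance is $d_{\rm K}$, and $P_N$ is the empirical measure of $N$ observations. Suprema and maximizers are assumed measurable. Throughout, $d\ge2$.

## 2. Background on the split statistic and its limit

Let $X_1,\dots,X_n$ be i.i.d. from $P=P_{\theta_*}$ in a model with densities $p_\theta$, $\theta\in\Theta\subset\mathbb R^d$. The null hypothesis is a nonempty set $\Theta_0\subset\Theta$. Divide the sample into parts $D_0,D_1$ of sizes $n_j=m_jn$, with log-likelihoods $\ell_0,\ell_1$. If $\hat\theta_1$ maximizes $\ell_1$ over $\Theta$, the SLRT rejects at level $\alpha$ when
$$\Lambda_n=2\Big(\ell_0(\hat\theta_1)-\sup_{\theta\in\Theta_0}\ell_0(\theta)\Big)>2\log(1/\alpha).$$

Let $I$ be the Fisher information at $\theta_*$, assumed nonsingular, and set
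$$K=\sqrt{n_0}\,I^{1/2}(\Theta_0-\theta_*),\qquad \delta=\|0-K\|^2/m_0,\qquad r=\sqrt{m_0/m_1}.$$
For independent $Z_0,Z_1\sim\mathcal N_d(0,\mathrm{Id})$, define
$$F(x,y)=\|x-K\|^2-\|x-ry\|^2,\qquad \Lambda_n^G=F(Z_0,Z_1).\tag{1}$$

Strieder and Drton take $d$ fixed and $\theta_*=\theta_0+h/\sqrt n$ with $\theta_0\in\Theta_0$, and they assume that $\sqrt n(\Theta_0-\theta_0)$ converges to a set $\mathcal H$. They show that $\Lambda_n$ converges in law to (1) with $K$ replaced by $I(\theta_0)^{1/2}(\mathcal H-\sqrt{m_0}h)$. If $K$ is affine of dimension $k$, then $\Lambda_n^G$ has their *noncentral split chi-square distribution* $\text{split}_{m_0}\text{-}\chi^2_{d-k,d}(\delta)$.

We use three known facts. In them, $\xi_1,\dots,\xi_N$ are i.i.d. and $Z\sim\mathcal N_d(0,\mathrm{Id})$.

**(F1)** If $\xi_1$ is real, $\nu\in[1,2]$ and $\|\xi_1\|_q\le q^\nu$ for all $q\ge2$, then
$$\Big\|N^{-1}\sum_i(\xi_i-\mathbb E\xi_i)\Big\|_q\le C\big(\sqrt{q/N}+q^\nu/N\big),\qquad q\ge2.$$
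This follows from Latała (1997, Corollary 2) by symmetrization.

**(F2)** Let $\xi_1\in\mathbb R^d$ have mean zero, identity covariance, and $\mathbb E(e^T\xi_1)^4\le A$ for all unit vectors $e$. Put $G=N^{-1/2}\sum_i\xi_i$. The probabilities that $G$ and $Z$ lie in any given Euclidean ball differ by at most $C_Ad/\sqrt N$ (Zhilova, 2022, Theorem 2.1). There is also a coupling with $\|G-Z\|_2\le C_Ad/\sqrt N$ (Bonis, 2020, Theorem 1). Here we have inserted into those theorems the bounds $\mathbb E\|\xi_1\|^4\le Ad^2$, $\|\mathbb E\xi_1^{\otimes3}\|\le A^{3/4}$ and $\|\mathbb E[\xi_1\xi_1^T\|\xi_1\|^2]\|_{\rm HS}\le Ad^{3/2}$.

**(F3)** For every $z\in\mathbb R^d$, the density $p$ of $\|Z-z\|^2$ satisfies $(\sqrt d+\sqrt y)\,p(y)\le C$. Stirling's formula gives this for every central $\chi^2_{d'}$ law with $d'\ge d$, and $p$ is a mixture of these.

## 3. Asymptotic theory in growing dimension

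For $v\in\mathcal V=I^{1/2}(\Theta-\theta_*)$, let $f(v,x)=\log(p_{\theta_*+I^{-1/2}v}/p_{\theta_*})(x)$. We often suppress $x$. Write $s=\nabla f(0)$, $H=\nabla^2f(0)$ and $T=\mathbb E\,D^3f(0)$. We assume that the following hold for a constant $B\ge2$ and a positive function $\gamma$.

* **(B1)** The ball $\{\|v\|\le1/B\}$ lies in $\mathcal V$, and $f(\cdot,x)$ is $C^4$ on it. We have $\mathbb Es=0$ and $\mathbb Ess^T=-\mathbb EH=\mathrm{Id}$. For $v$ in the ball, $1\le l\le4$, unit vectors $e_i$ and $q\ge2$,
$$\|D^lf(v,X_1)[e_1,\dots,e_l]\|_q\le Bq^{\max(1,\,l/2)}.$$
* **(B2)** For $\varepsilon>0$ and $N\ge d/\gamma(\varepsilon)$, with probability at least $1-1/(\gamma(\varepsilon)\sqrt N)$,
$$\sup_{v\in\mathcal V,\ \|v\|\ge\varepsilon}P_Nf(v)\le-\gamma(\varepsilon).$$
* **(B3)** $\min(m_0,m_1)\ge1/B$.

Assumption (B2) quantifies consistency. None of the assumptions involves $\Theta_0$. Constants $C,c>0$ depend only on $B$ and $\gamma$. In limit statements $B$ and $\gamma$ are fixed, while the model, $\theta_*$ and $\Theta_0$ may change with $n$.

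### 3.1. Local expansion of the likelihood

**Lemma 3.1** (Chaining). *Let $g(w,x)$ be scalar-, $\mathbb R^d$- or $\mathbb R^{d\times d}$-valued and continuous in $w$ on a ball in $\mathbb R^d$ with center $w_0$, possibly of infinite radius. Suppose that $g(w)-g(w')$, applied to any unit vectors, has $L^q$ norm at most $Aq^\nu\|w-w'\|$ for all $q\ge2$, where $\nu\in[1,2]$. Then for $N\ge1$, $q\ge d$ and $\varepsilon>0$ there is a random variable $S$ such that, for all $w$,*
$$\|(P_N-P)(g(w)-g(w_0))\|\le S\Big(\varepsilon+\frac{\|w-w_0\|^2}{\varepsilon}\Big),\qquad \|S\|_q\le CA\Big(\sqrt{\frac qN}+\frac{q^\nu}N\Big).$$

*Proof.* Let $S(\rho)$ be the supremum of the left side over $\|w-w_0\|\le\rho$. Take $2^{-j}\rho$-nets of this set with at most $(3\cdot2^j)^d$ points, starting from $\{w_0\}$. Link each point to a nearest point of the preceding net. Up to a factor 2, norms are maxima over a $1/4$-net of the unit sphere, so level $j\ge1$ involves at most $e^{Cjd}$ scalar increments.

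Bound their maximum in $L^{jq}$ using (F1). Since $q\ge d$, the bound is $CA2^{-j}\rho\,(\sqrt{jq/N}+(jq)^\nu/N)$. Summing over $j$ gives $\|S(\rho)\|_q\le CA\rho(\sqrt{q/N}+q^\nu/N)$. Now take $S=4\varepsilon^{-1}\sum_{j\ge0}4^{-j}S(2^j\varepsilon)$. ∎

For a sample of size $N$, define $G=\sqrt NP_Ns$ and $W=\sqrt d+\|G\|+\sqrt N\|P_NH+\mathrm{Id}\|$, and write
$$L(u)=NP_Nf(u/\sqrt N)=u^TG-\tfrac12\|u\|^2+R(u).$$
Then $R(0)=0$ and $\nabla R(0)=0$. The next lemma is of the type developed by Spokoiny (2012).

**Lemma 3.2** (Remainder bounds). *Assume (B1) and $d\le q\le N$. Then $\|W\|_q\le C\sqrt q$, and the following bounds hold simultaneously for all $\|u\|\le\sqrt N/B$.*

*(a) With probability at least $1-e^{-q}$, $\ \|\nabla R(u)\|\le C(q+\|u\|^2)/\sqrt N$.*

*(b) If $d\le N^{2/3}$, then with probability at least $1-C/N$, $\ \|\nabla^2R(u)\|\le C(W+\|u\|)/\sqrt N$.*

*Proof.* To bound $W$, apply Lemma 3.1 to $w^Ts$ and $Hw$ on the unit ball. With $v=u/\sqrt N$,
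$$\nabla R(u)=\sqrt N(P_N-P)(\nabla f(v)-s)+\sqrt N\,(P\nabla f(v)+v).$$
The last term has norm at most $C\sqrt N\|v\|^2$. Lemma 3.1 with $\nu=1$ and $\varepsilon=\sqrt{q/N}$, together with Markov's inequality, gives (a). Next,
$$\nabla^2R(u)=(P_NH+\mathrm{Id})+P(\nabla^2f(v)-H)+(P_N-P)(\nabla^2f(v)-H).$$
The middle term has norm at most $C\|v\|$. For the last term, use Lemma 3.1 with $\nu=3/2$, $q=N^{2/3}$ and each $\varepsilon=2^{-j}$, $0\le j\le\log_2N$. Outside an event of probability $(1+\log_2N)e^{-N^{2/3}}$, its norm is at most $C(\|v\|+1/N)$ for all $v$. This gives (b). ∎

**Remark 3.3** (Scope of the assumptions). If $\Theta$ is convex and $\log p_\theta$ is concave, then (B1) implies (B2). Indeed, for small $\varepsilon$, Lemma 3.2 with $q=c\varepsilon^2N$ gives $L\le-\varepsilon^2N/4$ on the sphere $\|u\|=\varepsilon\sqrt N$ with probability at least $1-2e^{-q}$. Concavity extends the bound outward.

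The assumptions therefore hold with dimension-free constants in the following models.

* Logistic regression with uniformly sub-Gaussian covariates and $I\succeq c\,\mathrm{Id}$. Here $D^lf$ is a bounded factor times $l$ linear forms in the covariates.
* The model $\mathcal N_p(0,\Sigma)$ parametrized by $\Sigma^{-1}$. Here $f(v)=\frac12\log\det(\mathrm{Id}+\sqrt2v)-z^Tvz/\sqrt2$, with $z$ standard normal and $v$ a symmetric matrix carrying the Frobenius norm. This covers tests of factor analysis models against the saturated model, including at singular points.

By the chain rule, the assumptions also survive any bi-Lipschitz change of the coordinates $v$ whose first four derivatives are bounded in operator norm.

### 3.2. Asymptotic distribution

**Theorem 3.4** (Gaussian approximation for arbitrary hypotheses). *Assume (B1)–(B3), and let $\Theta_0\subset\Theta$ be any nonempty set.*

*(a) For every $n$ and every $t\in\mathbb R$ with $\min(\delta,t)\le Bd$,*
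$$\big|\mathbb P(\Lambda_n\le t)-\mathbb P(\Lambda_n^G\le t)\big|\le C\frac d{\sqrt n}.$$

*(b) If $d=o(n)$ and $\delta=O(d)$, there is a coupling with*
$$\Lambda_n-\Lambda_n^G=O_P(d^{3/2}/\sqrt n)=o_P(d).$$

Part (a) bounds the Kolmogorov distance whenever $\delta\le Bd$. If $2\log(1/\alpha)\le Bd$, it bounds the error in the power at every distance $\delta$ from the hypothesis.

*Proof.* Write $G_j,L_j,R_j,W_j$ for the quantities built from $D_j$. Put $\hat u=\sqrt{n_1}I^{1/2}(\hat\theta_1-\theta_*)$ and $Q(u)=u^TG_0-\|u\|^2/2$. Then
$$\Lambda_n=2L_0(r\hat u)-2\sup_KL_0,\qquad F_n:=F(G_0,G_1)=2Q(rG_1)-2\sup_KQ.\tag{2}$$
For (a) we may assume $d\le c\sqrt n$ with $c$ small. In particular, $n$ is large.

*Step 1: localization.* Put $W=W_0+W_1$ and fix a small constant $\varepsilon$. Let $E$ be the event that $W\le n^{1/3}$ and that the conclusions of (B2) and Lemma 3.2(b) hold for both samples. Then $\mathbb P(E^c)\le C/\sqrt n$, where we use $q=\sqrt n$ to control $W$. On $E$, for $\|u\|\le\varepsilon\sqrt{n_j}$,
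$$\|\nabla R_j(u)\|\le C\frac{(W+\|u\|)\|u\|}{\sqrt n}\le\frac{\|u\|}4,\qquad |R_j(u)|\le C\frac{(W+\|u\|)\|u\|^2}{\sqrt n}\le\frac{\|u\|^2}8.\tag{3}$$
Outside the open ball, $L_j\le-\gamma(\varepsilon)n_j$. Hence $\hat u$ exists, lies in the open ball, and solves $\hat u=G_1+\nabla R_1(\hat u)$. By (3), $\|\hat u\|\le2W$ and $\|\hat u-G_1\|\le CW^2/\sqrt n$. Therefore
$$|L_0(r\hat u)-Q(rG_1)|\le CW^3/\sqrt n,\qquad |L_0(r\hat u)|+|Q(rG_1)|\le CW^2.\tag{4}$$

Suppose that exactly one of the events $\{\Lambda_n\le t\}$ and $\{F_n\le t\}$ occurs. Then $\max(\sup_KL_0,\sup_KQ)\ge-CW^2$. If $\delta\le Bd$, this holds because $K$ has a point of norm at most $C\sqrt d$. If $t\le Bd$, it follows from (2) and (4).

By (3) and (B2), every $u$ with $\max(L_0(u),Q(u))\ge-(C+1)W^2$ has norm at most $C'W$. On that ball $|L_0-Q|\le C''W^3/\sqrt n$, so the two suprema differ by at most this amount. With (4), we obtain
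$$|\mathbb P(\Lambda_n\le t)-\mathbb P(F_n\le t)|\le \frac C{\sqrt n}+\mathbb P\Big(|F_n-t|\le \frac{CW^3}{\sqrt n}\Big).\tag{5}$$

*Step 2: a window of random width.* We need a randomized concentration bound in the sense of Chen and Shao (2007), and we obtain it by splitting once more. Divide $D_1$ into parts $D',D''$ of sizes at least $n_1/3$, with associated quantities $G',W'$ and $G'',W''$. Since $W_1\le W'+W''$,
$$W^3\le8\max\{(W_0+W')^3,(W_0+W'')^3\}.$$
Given $D_0$ and $D'$, we have $F_n=c_1-c_2\|G''-z\|^2$, with $c_1,c_2,z$ fixed and $c_2\ge c$. The event $|F_n-t|\le C(W_0+W')^3/\sqrt n$ thus places $G''$ in a spherical shell. By (F2) and (F3), its conditional probability is at most
$$Cd/\sqrt n+C(W_0+W')^3/\sqrt{nd}.$$
By Lemma 3.2, the expectation of this bound is at most $Cd/\sqrt n$. Interchanging $D'$ and $D''$ shows that the right side of (5) is at most $Cd/\sqrt n$.

*Step 3: Gaussian replacement.* For fixed $x$, the set $\{y:F(x,y)>t\}$ is a ball or empty. By (F2), $\mathbb P(F_n>t)$ is within $Cd/\sqrt n$ of $\mathbb E\psi(G_0)$, where
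$$\psi(x)=\Psi(x,\|x-K\|),\qquad \Psi(x,\rho)=\mathbb P(\|x-rZ_1\|^2<\rho^2-t).$$
The total variation bound for Gaussian shifts makes $\Psi$ $C$-Lipschitz in $x$. By (F3),
$$0\le\partial_\rho\Psi\le\frac{C\rho}{\sqrt d+\sqrt{(\rho^2-t)_+}}.$$
If $t\le Bd$, the right side is bounded. If $\delta\le Bd$, we have $\|x-K\|\le\|x\|+\sqrt{Bd}$. The distance to any set is 1-Lipschitz, so in both cases
$$|\psi(x)-\psi(x')|\le C\Big(1+\frac{\|x\|+\|x'\|}{\sqrt d}\Big)\|x-x'\|.$$
The coupling in (F2) and Cauchy–Schwarz give $|\mathbb E\psi(G_0)-\mathbb E\psi(Z_0)|\le Cd/\sqrt n$. This proves (a).

*Step 4: proof of (b).* Apply Lemma 3.2(a) with $q$ a large constant multiple of $d$. For small fixed $\varepsilon$ and large $n$, with probability arbitrarily close to one,
$$|R_j(u)|\le\sqrt d\,\|u\|+\|u\|^2/8\qquad\text{for }\|u\|\le\varepsilon\sqrt{n_j}.$$
So $L_j(u)\le W_j\|u\|-3\|u\|^2/8$ on this ball, and (B2) applies outside it. We have $L_1(\hat u)\ge0$, and $K$ has a point of norm $O(\sqrt d)$. Hence $\hat u$ lies in a ball of radius $O_P(\sqrt d)$, and both suprema in (2) may be restricted to such a ball. On any such ball, Lemma 3.2(a) yields
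$$\sup\|\nabla R_j\|=O_P(d/\sqrt n),\qquad\text{and so}\qquad \hat u-G_1=\nabla R_1(\hat u)=O_P(d/\sqrt n).\tag{6}$$
Thus $\Lambda_n=F_n+O_P(d^{3/2}/\sqrt n)$. On these balls $F$ has Lipschitz constant $O_P(\sqrt d)$. Coupling each $G_j$ independently with $Z_j$ by (F2) proves (b). ∎

**Remark 3.5.** Uniformity over hypotheses is a consequence of splitting. Consider $d$ independent Poisson counts with $d$ fixed, and let $\Theta_0$ be the discrete set of possible values of the full-sample MLE. The ordinary likelihood ratio statistic then vanishes with probability tending to one, while its Gaussian counterpart is almost surely positive.

For fixed $d$, uniformity without a rate needs no extra smoothness. Before using set convergence, the proof of Strieder and Drton gives $\Lambda_n=F(Y_{n,0},Y_{n,1})+o_P(1)$, with $K$ built from $I(\theta_0)$ and $(Y_{n,0},Y_{n,1})$ converging in law to $(Z_0,Z_1)$. Skorokhod's representation, the Lipschitz property of the distance, and (F3) then give $d_{\rm K}(\Lambda_n,\Lambda_n^G)\to0$.

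When $d\gg\sqrt n$, the uniform bound $d^{3/2}/\sqrt n$ on $R$ exceeds the fluctuation scale $\sqrt d$. To go further, we evaluate $R$ at the random points that matter. For a vector $a$ and a symmetric matrix $M$, put
$$b_N(a,M)=\frac1{\sqrt N}\Big(\tfrac13T[a,a,a]+\operatorname{tr}\big(M\,T[a,\cdot,\cdot]\,M\big)+2a^T\mathbb E[HMs]\Big),\qquad \eta_N=\frac{d^2}N+\frac d{\sqrt N}.$$

**Lemma 3.6** (The remainder at an affine function of the score). *Assume (B1) and $d\le N^{2/3}$. Let $a$ and $M$ be deterministic, with $\|a\|\le C\sqrt d$ and $\|M\|\le1$. Then*
$$2R(a+MG)=b_N(a,M)+O_P(\eta_N),\qquad G^T\nabla R(G)=O_P(\eta_N),\qquad T[G,G,G]=O_P(d).$$

*Proof.* Put $U=a+MG$, $V=U/\sqrt N$, $w_i=Ms(X_i)/N$ and $V_i=V-w_i$. Then $V_i$ is independent of $X_i$. For each fixed $q$, we have $\|V_i\|_q\le C_q\sqrt{d/N}$ and $\|w_i\|_q\le C_q\sqrt d/N$.

Let $f_1(v)=f(v)-v^Ts+\|v\|^2/2$ and $f_2(v)=v^T\nabla f_1(v)$, so that
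$$R(U)=NP_Nf_1(V),\qquad U^T\nabla R(U)=NP_Nf_2(V).$$

*Step 1: the population part.* By (B1),
$$Pf_1(v)=\tfrac16T[v,v,v]+O(\|v\|^4),\qquad Pf_2(v)=\tfrac12T[v,v,v]+O(\|v\|^4).\tag{7}$$
Remove the $i$th summand from $U$ and expand $T[U,U,U]$. By independence, the term linear in that summand has $L^2$ norm at most $Cd/\sqrt N$. The higher terms have $L^2$ norm at most $Cd^{3/2}/N$. The Efron–Stein inequality therefore bounds the variance by $Cd^2$. Third moments contribute $O(d^{3/2}/\sqrt N)$ to the mean, so
$$T[U,U,U]=T[a,a,a]+3\operatorname{tr}\big(M\,T[a,\cdot,\cdot]\,M\big)+O_P(d).\tag{8}$$

*Step 2: leaving one observation out.* Let $g$ be $f_1-Pf_1$ or $f_2-Pf_2$, multiplied by a smooth radial cutoff that equals one for $\|v\|\le1/(2B)$ and is supported in $\|v\|<1/B$. The cutoff is harmless because $V=o_P(1)$. On all of $\mathbb R^d$ we have $Pg(v)=0$, and the second and third directional derivatives of $g$ have $L^q$ norms at most $Cq^2$. Also $g(0)=0$ and $\nabla g(0)=0$. With $J_i=\nabla^2g(0,X_i)$, we claim that
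$$\sum_ig(V,X_i)=N^{-1/2}a^T\mathbb E[J_1Ms(X_1)]+O_P(\eta_N).\tag{9}$$

We first bound $\sum_ig(V_i,X_i)$ by the second-moment argument familiar from algorithmic stability (Bousquet and Elisseeff, 2002). Put $V_{12}=V-w_1-w_2$ and $\Delta_i=g(V_i,X_i)-g(V_{12},X_i)$ for $i=1,2$. Since $Pg=0$, integrating out $X_1$ or $X_2$ gives
$$\mathbb E[g(V_1,X_1)g(V_2,X_2)]=\mathbb E[\Delta_1\Delta_2]\le\mathbb E\Delta_1^2\le C\,\mathbb E\big[(\|V_1\|+\|V_{12}\|)^2\|w_2\|^2\big]\le Cd^2/N^3.$$
Also $\mathbb Eg(V_1,X_1)^2\le Cd^2/N^2$. Hence $\sum_ig(V_i,X_i)=O_P(d/\sqrt N)$.

*Step 3: restoring the observation.* Condition on $V_i$ and apply Lemma 3.1 to $\nabla^2g$ with a single observation, $\nu=2$, $q=d$ and $\varepsilon=\sqrt d/N$. Entrywise bounds give $\|\nabla^2g(V_i,X_i)\|_2\le Cd$, and $d^2\varepsilon\le d$. We obtain
$$\sup_{0\le\tau\le1}\|\nabla^2g(V_i+\tau w_i,X_i)\|\le S_i(1+\|w_i\|^2/\varepsilon^2),\qquad\|S_i\|_2\le Cd.$$
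Moreover, each coordinate of $\nabla g(V_i,X_i)-J_iV_i$ has conditional $L^2$ norm at most $C\|V_i\|^2$, and $\mathbb E|w_i^TJ_iw_i|\le Cd^2/N^2$. Taylor's formula and Cauchy–Schwarz now give
$$\mathbb E\big|g(V,X_i)-g(V_i,X_i)-V^TJ_iw_i\big|\le Cd^2/N^2.$$

It remains to treat $\sum_iV^TJ_iw_i=V^T\bar z$, where $\bar z$ is the average of $z_i=J_iMs(X_i)$. For unit $e$, we have $\|e^Tz_1\|_2\le\|J_1e\|_4\|s\|_4\le Cd$. Thus $\|\mathbb Ez_1\|\le Cd$ and $\|\bar z-\mathbb Ez_1\|_2\le Cd^{3/2}/\sqrt N$. It follows that
$$V^T(\bar z-\mathbb Ez_1)=O_P(d^2/N),\qquad N^{-1/2}G^TM\,\mathbb Ez_1=O_P(d/\sqrt N).$$
This proves (9).

For $f_1$ we have $J_i=H(X_i)+\mathrm{Id}$, so (7)–(9) give the first assertion. Taking $a=0$ and $M=\mathrm{Id}$, and using $f_2$, gives the other two. ∎

**Theorem 3.7** (Split chi-square law for $d=o(n^{2/3})$). *Assume (B1)–(B3), $d=o(n^{2/3})$ and $\delta\le Bd$. Suppose that $\Theta_0$ agrees with a $k$-dimensional affine subspace on $\{\|I^{1/2}(\theta-\theta_*)\|\le1/B\}$. Let $a$ be the point of $K$ closest to zero, $\Pi$ the orthogonal projection onto the directions of $K$, and $b_n=b_{n_0}(a,\Pi)$. Then*
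$$d_{\rm K}\big(\Lambda_n+b_n,\ \mathrm{split}_{m_0}\text{-}\chi^2_{d-k,d}(\delta)\big)\to0,\qquad |b_n|\le C\,\frac{(\delta+k)\sqrt\delta}{\sqrt n}.$$
*In particular, $b_n=0$ under the null hypothesis, and $b_n$ may be omitted whenever $\delta=o(n/d)$.*

*Proof.* The bound on $b_n$ follows from $\|a\|^2=m_0\delta$, $\|T\|\le C$ and $|a^T\mathbb E[H\Pi s]|\le\|\Pi Ha\|_2\|\Pi s\|_2\le Ck\|a\|$. By the localization in Step 4 of the proof of Theorem 3.4, we may treat $K$ as affine.

*Step 1: the null fit.* For any closed convex $K$, the projection $U$ of $G_0$ onto $K$ satisfies $Q(u)\le Q(U)-\|u-U\|^2/2$ on $K$. By (6), $R_0$ has Lipschitz constant $O_P(d/\sqrt n)$ on the relevant ball. Maximizing over $\|u-U\|$ gives
$$\sup_KL_0=\sup_KQ+R_0(U)+O_P(d^2/n).\tag{10}$$
Here $U=a+\Pi G_0$, so $2R_0(U)=b_n+O_P(\eta_n)$ by Lemma 3.6.

*Step 2: the unrestricted fit.* By (6) and Lemma 3.2(b), $\nabla R_1(\hat u)-\nabla R_1(G_1)=O_P(d^{3/2}/n)$. Lemma 3.6 then gives
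$$\|\hat u\|^2-\|G_1\|^2=2G_1^T\nabla R_1(G_1)+O_P(d^2/n)=O_P(\eta_n).$$
By independence, $G_0^T(\hat u-G_1)=O_P(d/\sqrt n)$. Given $D_1$, the variable $R_0(r\hat u)$ has standard deviation at most $C\|\hat u\|^2/\sqrt n$. By (7), its conditional mean is $r^3T[\hat u,\hat u,\hat u]/(6\sqrt{n_0})+O_P(d^2/n)$. By (6) and Lemma 3.6, $T[\hat u,\hat u,\hat u]=O_P(d+d^2/\sqrt n)$. Altogether,
$$L_0(r\hat u)=Q(rG_1)+O_P(\eta_n).\tag{11}$$
Since $\eta_n=o(\sqrt d)$, we have $\Lambda_n+b_n=F(G_0,G_1)+o_P(\sqrt d)$.

*Step 3: Lindeberg replacement.* The function $F$ is a quadratic polynomial with $\|\nabla^2F\|\le C$ and $\|\nabla F(0)\|\le C\sqrt d$. Replace the $n$ scores one at a time by standard normal vectors.

Inserting a single summand changes $F/\sqrt d$ by $A_1+A_2$, where $A_1$ is linear and $A_2$ quadratic in that summand. We have $\|A_1\|_3\le C/\sqrt n$ and $\|A_2\|_3\le C\sqrt d/n$. Given the other summands, the means of $A_1$, $A_2$ and $A_1^2$ are the same for a score and for a normal vector.

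Let $\varphi$ be bounded with three bounded derivatives. Each replacement changes $\mathbb E\varphi((F-t)/\sqrt d)$ by at most
$$C_\varphi\,\mathbb E\big[|A_1A_2|+A_2^2+|A_1+A_2|^3\big]\le C_\varphi\sqrt d\,n^{-3/2}.$$
The total change is $O(\sqrt{d/n})$, uniformly in $t$. By (F3), $\Lambda_n^G/\sqrt d$ has a uniformly bounded density, so smoothing indicators gives the claimed convergence. The same density bound lets us omit $b_n$ when $b_n=o(\sqrt d)$, which holds if $\delta=o(n/d)$. ∎

Since $\Lambda_n$ does not depend on the parametrization, Theorem 3.7 also covers null manifolds that can be straightened by a change of coordinates as in Remark 3.3.

### 3.3. Optimal splitting ratio

**Corollary 3.8** (Detection boundaries). *Assume (B1)–(B3). Let $\alpha$ be fixed, $d\to\infty$, $d=o(n)$, $m_0\to m$, $k/d\to\kappa\in[0,1]$ and $\delta/d\to\lambda\in(0,\infty)$.*

*(a) Suppose $\Theta_0$ is affine of dimension $k$, in the sense of Theorem 3.7. The power tends to one if $\lambda>\lambda_{\rm aff}$ and to zero if $\lambda<\lambda_{\rm aff}$, where*
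$$\lambda_{\rm aff}=\frac\kappa m+\frac1{1-m}.$$
*For $\kappa>0$, the unique minimizer is $m=\sqrt\kappa/(1+\sqrt\kappa)$, with value $(1+\sqrt\kappa)^2$.*

*(b) Suppose $\Theta_0$ is any set such that $\omega=\sup_{u\in K}u^TZ_0/\|u\|$ has $\mathbb E\omega\le\sqrt k$, where $1\le k\le d$. The power tends to one if*
$$\lambda>\lambda_{\rm gen}=\Big(\sqrt{\kappa/m}+\sqrt{\kappa/m+1/(1-m)}\Big)^2.$$
*For some such sets it tends to zero whenever $\lambda<\lambda_{\rm gen}$. For $\kappa>0$, the unique minimizer of $\lambda_{\rm gen}$ is the root in $(0,1)$ of*
$$m^3=\kappa(1-m)^2(1+m).$$

*Proof.* Theorem 3.4(b) and the law of large numbers give
$$\Lambda_n=\inf_{u\in K}\big(\|u\|^2-2u^TZ_0\big)-r^2d+o_P(d).$$
In (a), the infimum is $\|a\|^2-2a^TZ_0-\|\Pi Z_0\|^2$ with probability tending to one. Hence
$$\Lambda_n/d\ \overset{P}{\to}\ m\lambda-\kappa-\frac m{1-m},\tag{12}$$
which gives the boundary. Its minimization is elementary.

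In (b), the Gaussian Poincaré inequality gives $\omega\le\sqrt k+O_P(1)$. If $\lambda>\lambda_{\rm gen}$, then $\omega<\sqrt{m_0\delta}$ with probability tending to one. The infimum is then at least $m_0\delta-2\omega\sqrt{m_0\delta}$, so
$$\frac{\Lambda_n}{md}\ge\lambda-2\sqrt{\lambda\kappa/m}-\frac1{1-m}+o_P(1).$$
The constant on the right has the sign of $\lambda-\lambda_{\rm gen}$. Equality holds for every $\lambda$ when $K$ is the centered sphere of radius $\sqrt{m_0\delta}$ in a $k$-dimensional subspace.

Finally, $x=\sqrt{\lambda_{\rm gen}}$ solves $x^2=2x\sqrt{\kappa/m}+1/(1-m)$ and diverges at both ends of $(0,1)$. At a critical point, $x\sqrt\kappa\,m^{-3/2}=(1-m)^{-2}$. Thus $x^2=(1+m)/(1-m)^2$ and $\kappa=m^3/((1-m)^2(1+m))$. The last expression increases strictly from $0$ to $\infty$. ∎

The width condition in (b) holds, for example, for every subset of a $(k-1)$-dimensional affine space.

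For the Gaussian limit, part (a) can be read off the moments computed by Strieder and Drton. The corollary shows that it governs the actual test throughout $d=o(n)$. It also explains their fitted rule $0.52-\exp(-2.7\kappa-1.05)$. At $\kappa=1/6$, $1/2$ and $1$, that rule gives $0.297$, $0.429$ and $0.496$, while the exact values are $0.290$, $0.414$ and $0.5$. As $\kappa\to0$, however, the optimum tends to $0$ and the fitted rule to $0.17$.

Part (b) shows that the affine ratio need not remain optimal for curved hypotheses. At $\kappa=1/6$, the minimax ratio is about $0.43$.

## 4. Sharpness of the dimension conditions

Fix the splitting ratio and write $\Delta_n=d_{\rm K}(\Lambda_n,\Lambda_n^G)$.

We use the following observation twice. Suppose that $d_{\rm K}(\Lambda_n+b_n,\Lambda_n^G)\to0$, that $\Lambda_n^G$ is within $O_P(\sqrt d)$ of a constant, and that $|b_n|\ge c\sqrt d$. Then $\liminf\Delta_n>0$, because some interval of length $c\sqrt d$ carries nonvanishing mass of $\Lambda_n^G$.

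### 4.1. The rate $d/\sqrt n$

**Proposition 4.1** (Lower bound). *There are models and hypotheses satisfying (B1)–(B3) with $\delta=d$, such that $\Delta_n\ge cd/\sqrt n$ whenever $C\le d\le\sqrt n$.*

*Proof.* Take $P_\theta=\mathcal N_d(\mu(\theta),\mathrm{Id})$ with $\mu(\theta)=\theta+\theta_1^2e_1$ on $\{\theta_1\ge-1/4\}$, where $e_1$ is the first basis vector. Let $\theta_*=0$ and $\Theta_0=\{\sqrt{d/n}\,e_1\}$. Assumption (B1) is immediate, and (B2) follows from $\|\mu(\theta)\|\ge3\|\theta\|/4$.

Put $Y_b=\|Z_0-be_1\|^2-\|Z_0-rZ_1\|^2$ and $\beta=\sqrt{m_0d}$. Then $\Lambda_n^G=Y_\beta$. Outside an event of probability $e^{-cn}$, we have $\Lambda_n=Y_{\beta'}$ with $\beta'=\beta+d\sqrt{m_0/n}$.

For $b\in[\beta,\beta+1]$, the variables $\zeta_b=(Y_b-\mathbb EY_\beta)/\sqrt d$ are bounded in $L^2$. With $\Phi$ the standard normal distribution function,
$$\partial_b\,\mathbb E\Phi(\zeta_b)=2\,\mathbb E\big[\Phi'(\zeta_b)(b-e_1^TZ_0)\big]/\sqrt d\ge c-C/\sqrt d.$$
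Integrate from $\beta$ to $\beta'$ and use that $\Phi$ has total variation one. ∎

### 4.2. The three thresholds in linear regression

Let $x\sim\mathcal N_p(0,\mathrm{Id})$ and $y\mid x\sim\mathcal N(x^T\beta,\sigma^2)$. In the parameters $(\tau,\zeta)=(1/\sigma,\beta/\sigma)$, the log-likelihood is $\log\tau-(\tau y-x^T\zeta)^2/2$ up to a constant. It is concave. Its directional derivatives are Gaussian polynomials of degree at most two, so (B1) and (B2) hold at the parameter values used below.

**Proposition 4.2** (Failure at each threshold).

*(a) Let $\sigma$ be unknown, $d=p+1$, $(\tau_*,\zeta_*)=(1,0)$, and let $\Theta_0$ be the convex cone $\{\|\zeta\|\le\sqrt2(\tau-1)\}$. Among sequences $d=o(n^{2/3})$, we have $\Delta_n\to0$ if and only if $d=o(\sqrt n)$.*

*(b) Let $\sigma=1$ be known, $d=p$, $\beta_*=0$ and $\Theta_0=\{0\}$. Among sequences $d=o(n)$, we have $\Delta_n\to0$ if and only if $d=o(n^{2/3})$.*

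*(c) Let $\sigma=1$ be known and $\Theta_0$ a $k$-dimensional coordinate subspace. If $d/n$ has a limit in $(0,\min(m_0,m_1))$, the detection boundary for $\delta$ exceeds $k/m_0+d/m_1$ by a positive multiple of $d$.*

*Proof.* (a) Sufficiency is Theorem 3.4. For necessity, pass to a subsequence with $d\ge c\sqrt n$. Here $I=\operatorname{diag}(2,1,\dots,1)$ and $K=\{(u_1,u'):\|u'\|\le u_1\}$. For both $z=G_0$ and $z=Z_0$, we have $z_1=O_P(1)$ and $\|z'\|=\sqrt p+O_P(1)$. The projection of $z$ onto $K$ is therefore $\frac12(\sqrt p,z')+O_P(1)$, and
$$\|z-K\|^2=\tfrac12\|z'\|^2-\sqrt p\,z_1+O_P(1).\tag{13}$$

Apply (6), (10), (11) and Lemma 3.6 with $a=\frac12\sqrt p\,e_1$ and $M=\frac12\operatorname{diag}(0,1,\dots,1)$. This gives $\Lambda_n+b_n=F(G_0,G_1)+o_P(\sqrt d)$ with $b_n=b_{n_0}(a,M)$.

The only nonzero entry of $T$ is $T[e_1,e_1,e_1]=1/\sqrt2$. The last $p$ coordinates of $s$ and of $He_1$ are $yx$ and $yx/\sqrt2$. Hence
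$$b_n=\Big(\frac1{24\sqrt2}+\frac1{2\sqrt2}\Big)\frac{p^{3/2}}{\sqrt{n_0}}\ge c\sqrt d.$$
By (13), Step 3 in the proof of Theorem 3.7 applies and gives $d_{\rm K}(\Lambda_n+b_n,\Lambda_n^G)\to0$. The observation above finishes the proof.

(b) The least squares error satisfies $\|\hat\beta_1-\beta_*\|^2\overset{\mathcal D}=\chi_d^2/\chi^2_{n_1-d+1}$, with independent chi-square variables. Conditioning on $\hat\beta_1$ and on the covariates in $D_0$ gives
$$\Lambda_n\overset{\mathcal D}=2\rho\xi-\rho^2,\qquad \rho^2=\chi_d^2\,\chi^2_{n_0}/\chi^2_{n_1-d+1},$$
where $\xi\sim\mathcal N(0,1)$ and the four variables are independent. The same formula with $\rho_0^2=r^2\chi_d^2$ in place of $\rho^2$ represents $\Lambda_n^G$. For $d=o(n)$,
$$\rho-\rho_0=o_P(\sqrt d),\qquad \rho^2-\rho_0^2=\frac{r^2d^2}{n_1-d}+o_P(\sqrt d).$$
The shift is $o(\sqrt d)$ exactly when $d=o(n^{2/3})$. Now use (F3) and the observation above.

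(c) The statistic $\Lambda_n$ is the difference of two sums of squares on $D_0$. They are distributed as $(1+\delta/n)\chi^2_{n_0-k}$ and $(1+\|\hat\beta_1-\beta_*\|^2)\chi^2_{n_0}$. For $\delta=O(n)$, therefore,
$$\Lambda_n=(1+\delta/n)(n_0-k)-\frac{n_0n_1}{n_1-d}+o_P(n).$$
The leading term changes sign at
$$\delta=n\big[(1-k/n_0)^{-1}(1-d/n_1)^{-1}-1\big]\ge \frac k{m_0}+\frac d{m_1}+\frac{d^2}{m_1^2n}.\qquad∎$$

## 5. Consequences for the cross-fit SLRT

Strieder and Drton also study the statistic $\frac12(\Lambda_n+\Lambda_n^{\rm swap})$, where $\Lambda_n^{\rm swap}$ interchanges $D_0$ and $D_1$.

**Corollary 5.1** (Cross-fit detection boundary). *In the setting of Corollary 3.8(a), the cross-fit test has detection boundary*
$$2\kappa+\frac m{1-m}+\frac{1-m}m.$$
*Its minimum, attained at $m=1/2$, is $(1+\sqrt\kappa)^2+(1-\sqrt\kappa)^2$.*

*Proof.* Add (12) to its version with $m$ and $1-m$ interchanged. ∎

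Thus, for $\kappa<1$, one well-chosen split detects alternatives that this cross-fit statistic misses at every splitting ratio.

## 6. Conclusion

In smooth models, the Gaussian representation of the split likelihood ratio holds in three nested ranges. It gives the distribution for arbitrary hypotheses when $d=o(\sqrt n)$, with the optimal error $d/\sqrt n$. It gives the distribution for affine hypotheses, up to an explicit shift under alternatives, when $d=o(n^{2/3})$. It gives the detection boundary and the optimal splitting ratio when $d=o(n)$. Linear regression shows that none of these ranges can be enlarged under our assumptions.

We have not treated splitting ratios that tend to zero, which matter when $k=o(d)$, nor rates for nonsmooth likelihoods.
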